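\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Winding roots of likelihood and weighted likelihood equations for wrapped normal $p$-torus data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many roots the likelihood and weighted likelihood equations of the wrapped normal model have, and whether the likelihood can select among them. For $p\ge2$ and almost every sample of size $n>p$, the maximum likelihood estimate does not exist. There are infinitely many attracting roots, and the standardized unwrapped data at these roots approximate any prescribed configuration. Weights based on torus residuals do not remove such roots. We then determine their exact strength. The maximum of the log-likelihood under $\tr\Sigma\le R^2$ grows like $np(p-1)(n-p)^{-1}\log R$. For $R=e^{cn}$, its value per observation converges to an explicit piecewise linear function of $c$, also under contamination, which gives a sharp threshold for consistency. Finally, the penalty $\gamma\log(1+\tr\Sigma)$ yields a consistent and efficient estimator if and only if $\gamma>p(p-1)/2$.
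\end{abstract}

\section{Introduction}
\label{sec:intro}

Vectors of angles, such as torsion angles along a protein backbone or wind directions at several stations, are points of a $p$-torus. The wrapped normal (WN) distribution is one of the standard models for them \citep{MJ}. We measure angles in turns, so that $\T^p=\R^p/\Z^p$ and the uniform density equals one. If $m(\cdot;\theta)$ is the $N_p(\mu,\Sigma)$ density, with $\theta=(\mu,\Sigma)$ and $\Sigma$ positive definite, the WN density is
\begin{equation}\label{dens}
m^\circ(y;\theta)=\sum_{j\in\Z^p}m(y+j;\theta)
=\sum_{k\in\Z^p}e^{-2\pi^2k^\top\Sigma k}\,e^{2\pi\mathrm{i}\,k^\top(y-\mu)} .
\end{equation}

The model is usually fitted by Expectation-Maximization (EM) or Classification EM (CEM) iterations \citep{Nodehi,GFA}. Robust versions, built on the weighted likelihood of \citet{MBL}, were introduced by \citet{SAG} and \citet{GSA}. \citet{AGS} unified them as weighted likelihood estimating equations (WLEE), and detect outliers from the Mahalanobis distances of the data unwrapped at a root. Their Theorem 1 gives uniqueness and consistency of the root, under a definiteness condition imposed at every parameter value.

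This suggests a global question. The unwrapped data are an output of the fit, and each observation has infinitely many lifts to $\R^p$. Which unwrapped samples, and hence which sets of outliers, are produced by some root? Does the likelihood favor the right one?

To see the difficulty, take $p=2$. The angle $Y^{(1)}+lY^{(2)}$ is well defined for every integer $l$. By Kronecker's theorem, some $l$ makes it nearly constant over a generic sample. The data then lie near a closed helix, and a long, thin normal ellipse wound along this helix fits them extremely well. We call roots with a diverging scatter matrix \emph{winding roots}.

A related aliasing is known in the helical regression model of \citet{Gould}, whose likelihood has infinitely many peaks; see \citet{JW}. Unbounded likelihoods are also familiar from normal mixtures, where they are treated by constraints or penalties \citep{Hath,TT,CT}. There a component collapses onto a few observations, whereas here a single component fits all of them. Integer changes of coordinates were used for unwrapping by \citet{RO}. The closest recent work is that of \citet{CJ}. They classify the limits of WN laws by primitive sublattices of $\Z^p$, use integer shears to rule out uniformly consistent estimation near those limits, and restore it by an eigenvalue floor. Their main theorems concern the geometry of the family and worst-case risk. Ours concern the likelihood of one sample from a fixed distribution.

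We obtain four results for $p\ge2$. First, the roots reproduce arbitrary configurations of standardized residuals, and the maximum likelihood estimate (MLE) does not exist (Theorem \ref{th:roots}). Second, we find the exact rate at which the likelihood diverges, for every $n>p$ (Theorem \ref{th:fixed}). Third, we compute the large-sample limit of the constrained maximum for any bounded data density (Theorem \ref{th:large}). Winding fits replace the genuine one in up to $p$ stages, and the first stage is the threshold for consistency. Fourth, we identify the critical penalty, which depends on $p$ only (Theorem \ref{th:pen}). To our knowledge these results are new, including the nonexistence of the MLE. The exponent $p(p-1)$ in them is the growth exponent of $SL_p(\Z)$ \citep{DRS}, although the proofs do not use that count.

Section \ref{sec:eq} recalls the estimating equations and Section \ref{sec:roots} describes their roots. Section \ref{sec:prop} contains the quantitative results, and Section \ref{sec:ex} works out an example. Two lattice lemmas are proved in the Appendix.

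\section{Likelihood and weighted likelihood equations}
\label{sec:eq}

Throughout, $n>p\ge2$. We write $\ell_n(\theta)=\sum_{i=1}^n\log m^\circ(y_i;\theta)$ and $|x|_\Sigma^2=x^\top\Sigma^{-1}x$. The Loewner order is $\preceq$ and the operator norm is $\|\cdot\|$. An integer matrix $A$ is \emph{unimodular} if $\det A=\pm1$. In that case
\begin{equation}\label{equiv}
m^\circ(Ay;A\mu,A\Sigma A^\top)=m^\circ(y;\mu,\Sigma).
\end{equation}

For the WN model, the algorithms in \citet{AGS} update $\theta$ to
\begin{equation}\label{update}
\begin{split}
\mu^+&=\frac{\sum_iw_i\sum_j\omega_{ij}(y_i+j)}{\sum_iw_i},\\
\Sigma^+&=\frac{\sum_iw_i\sum_j\omega_{ij}(y_i+j-\mu^+)(y_i+j-\mu^+)^\top}{\sum_iw_i}.
\end{split}
\end{equation}
A \emph{root} is a fixed point of this map. With soft assignments, $\omega_{ij}=m(y_i+j;\theta)/m^\circ(y_i;\theta)$. With crisp assignments, all the mass goes to the lift $\hat x_i$ of $y_i$ that minimizes $d_i=|\hat x_i-\mu|_\Sigma$.

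Let $w:(-1,\infty)\to[0,1]$ be locally Lipschitz, as are the weight functions derived from residual adjustment functions. We consider three choices of weights.
\begin{itemize}
\item \emph{Unit weights} (EM and CEM): $w_i=1$.
\item \emph{Torus weights} (WEM and WCEM-torus): $w_i=w(\delta_i)$, where
$\delta_i=\hat f_n^\circ(y_i)/m^\circ(y_i;\mu,\Sigma+H)-1$ and $\hat f_n^\circ$ is the WN kernel density estimate with a fixed bandwidth matrix $H$.
\item \emph{Distance weights} (WCEM-dist): $w_i=W_i(d_1,\dots,d_n)$, obtained by comparing a density estimate of the $d_i^2$ with the $\chi^2_p$ density \citep{AG}. The form of $W_i$ will not matter.
\end{itemize}
The remaining scheme, WCEM-unwrap, is discussed in Section \ref{sec:select}. Sums over $j$ run over all of $\Z^p$. Truncation is treated in Remark \ref{rem:trunc}.

\section{Winding roots and outlyingness}
\label{sec:roots}

Call a sample \emph{generic} if its $np$ coordinates and the number $1$ are linearly independent over $\mathbb{Q}$. A sample from any density is almost surely generic.

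\begin{lemma}\label{lem:dense}
For a generic sample, the set $\{(Ay_1,\dots,Ay_n):A\text{ unimodular}\}$ is dense in $(\T^p)^n$.
\end{lemma}

\begin{proof}
Arrange the sample as a $p\times n$ matrix. Unimodular row operations preserve genericity. By Kronecker's theorem, the integer multiples of any row are dense in $\T^n$. Add a multiple of the second row to the first, so as to move the first into a prescribed open set. Then add multiples of the new first row to each of the other rows.
\end{proof}

For a configuration $z=(z_1,\dots,z_n)$ in $\R^p$, let $F_z(\nu,S)$ be its weighted mean and covariance matrix. The weights are
\[
w_i^*=1,\qquad w_i^*=w(\hat f_n^\circ(y_i)-1),\qquad w_i^*=W_i(|z_1-\nu|_S,\dots,|z_n-\nu|_S)
\]
in the three cases, respectively. Call $z$ \emph{admissible} if $F_z(0,I)=(0,I)$. For distance weights we also require this root to be \emph{regular}: the $W_i$ are continuous near $(|z_1|,\dots,|z_n|)$, and $F_z$ has a derivative $\dot F$ at $(0,I)$ with $\mathrm{Id}-\dot F$ invertible.

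For unit weights, any configuration in general position becomes admissible after an affine standardization. The same holds for torus weights if more than $p$ of the $w_i^*$ are positive. For distance weights, the admissible configurations are the standardized residuals of arbitrary Euclidean samples at regular roots of the Euclidean WLEE.

\begin{theorem}[Winding roots]\label{th:roots}
Let the sample be generic, take any of the three weightings with soft or crisp assignments, and let $z$ be admissible. There are roots $\theta_l=(\mu_l,\Sigma_l)$ and matrices $Q_l$ with $Q_lQ_l^\top=\Sigma_l$ such that, as $l\to\infty$,
\begin{enumerate}
\item[i.] $Q_l^{-1}(\hat x_i-\mu_l)\to z_i$ for every $i$;
\item[ii.] $\det\Sigma_l\to0$, $\tr\Sigma_l\to\infty$ and $\ell_n(\theta_l)\to\infty$;
\item[iii.] for unit and torus weights, $\theta_l$ is an attracting fixed point of \eqref{update} and $w_i\to w_i^*$.
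\end{enumerate}
In particular, the MLE does not exist.
\end{theorem}

\begin{proof}
Consider the open set of $x\in(\T^p)^n$ with $x_i=z_i'/l\bmod\Z^p$ and $|z_i'-z_i|<1/l$ for all $i$. Remove the finitely many closed, nowhere dense sets
\[
\{x:\ k'^\top x_1=k^\top y_1\bmod1\},\qquad k,k'\in\Z^p,\quad 0<|k|\le l,\quad 0<|k'|\le l^2 .
\]
By Lemma \ref{lem:dense}, some unimodular $A_l$ maps the sample into what remains. Thus $A_ly_i=z_i^{(l)}/l\bmod\Z^p$ with $z^{(l)}\to z$. Put $B_l=A_l^{-1}/l$. The vector $k'=A_l^{-\top}k$ satisfies $k'^\top A_ly_1=k^\top y_1$, so
\begin{equation}\label{escape}
|B_l^\top k|>l\qquad\text{for }0<|k|\le l .
\end{equation}

Use the coordinates $\vartheta=(\nu,S)$ defined by $\mu=B_l\nu$ and $\Sigma=B_lSB_l^\top$, and let $F_l$ be the map \eqref{update} in these coordinates. The lifts of $y_i$ become $z_i^{(l)}+lj$, $j\in\Z^p$. On a small closed ball $U$ around $\vartheta_*=(0,I)$, the lifts with $j\ne0$ contribute $O(e^{-l^2/8})$ to the soft sums and to their first derivatives. For large $l$ they contribute nothing to the crisp sums.

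For torus weights, put $u_k=B_l^\top k$. Then
\[
m^\circ(y;\mu,\Sigma+H)-1=\sum_{k\ne0}e^{-2\pi^2k^\top Hk}\,
e^{-2\pi^2u_k^\top Su_k}\,e^{2\pi\mathrm{i}(k^\top y-u_k^\top\nu)} .
\]
By \eqref{escape} and dominated convergence, this sum and its first derivatives in $\vartheta$ tend to zero uniformly on $U$. Hence $w_i\to w_i^*$.

In all cases, therefore, $F_l$ is continuous on $U$ for large $l$ and converges uniformly to $F_z$. For unit and torus weights, $F_z\equiv\vartheta_*$ and the Lipschitz constant of $F_l$ tends to zero. So $F_l$ is a contraction of $U$, with fixed point $\vartheta_l\to\vartheta_*$.

For distance weights, consider the map $\vartheta\mapsto\vartheta+(\mathrm{Id}-\dot F)^{-1}\{F_l(\vartheta)-\vartheta\}$. With $F_z$ in place of $F_l$ it equals $\vartheta_*+o(|\vartheta-\vartheta_*|)$. It thus sends any sufficiently small ball around $\vartheta_*$ into itself once $l$ is large. Brouwer's theorem gives fixed points $\vartheta_l\to\vartheta_*$ of $F_l$.

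Writing $\vartheta_l=(\nu_l,S_l)$ and $Q_l=B_lS_l^{1/2}$ gives i. Finally, $\det\Sigma_l\sim l^{-2p}$, the trace diverges by \eqref{escape}, and $\ell_n(\theta_l)\ge\sum_i\log m(\hat x_i;\theta_l)=np\log l+O(1)$.
\end{proof}

The uniqueness asserted in Theorem 1 of \citet{AGS} therefore cannot hold on the full WN parameter space for these equations. Their asymptotic statements must refer to a suitably chosen root.

\subsection{Outlier detection}

Observation $i$ is flagged when $d_i^2>\chi^2_{p,1-\alpha}$, and Theorem \ref{th:roots} gives $d_i\to|z_i|$. For unit or torus weights, split the sample arbitrarily into $p+1$ groups with positive shares $\pi_0,\dots,\pi_p$ of the total weight $\sum_iw_i^*$. Place the groups at the vertices of a simplex. After standardization, $|z_i|^2=1/\pi_a-1$ in group $a$. For $p=2$ and $\alpha=0.01$, there are then roots that flag every group with share below $9\%$ and no group with share above $10\%$, wherever the observations lie on the torus.

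For distance weights, any set of indices flagged at a regular root for some Euclidean sample of size $n$, with no distance at the cutoff, is also the flagged set at some root for every generic torus sample.

\subsection{Root selection}
\label{sec:select}

For unit and distance weights, a unimodular change of the data maps roots to roots. It preserves the weights, the distances, $\det\Sigma$ and the likelihood. No measurable rule based only on these quantities can single out one root on a set of samples of positive measure. Indeed, that set would be invariant, and the selected scatter matrix would satisfy $\hat\Sigma(Ay)=A\hat\Sigma(y)A^\top$. For a shear $A$, we would get $\tr\hat\Sigma(A^ly)\to\infty$ for every sample $y$ in the set, contrary to Poincar\'e recurrence.

Residuals with a fixed multivariate bandwidth break this symmetry. In particular, WCEM-unwrap compares a normal kernel estimate based on the $\hat x_i$ with $m(\cdot;\mu,\Sigma+H)$. The kernel centered at $\hat x_i$ alone gives $1+\delta_i\ge n^{-1}\det(I+H^{-1}\Sigma)^{1/2}$. All its residuals thus diverge with $\tr\Sigma$, and a winding fit is exposed by its weights. Theorem \ref{th:roots} makes no claim about the roots of this scheme.

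\begin{remark}
Rounded data are not generic. If all coordinates are multiples of $1/N$, however, the shear $I+Ne_1e_2^\top$ fixes every observation. By \eqref{equiv}, each parameter value then has infinitely many copies with the same likelihood.
\end{remark}

\section{Properties of the likelihood}
\label{sec:prop}

Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ with a bounded density $f$, which need not belong to the model. We study
\[
\ell_n^*(R)=\sup\{\ell_n(\mu,\Sigma):\ \mu\in\T^p,\ \tr\Sigma\le R^2\}.
\]
The letter $C$ denotes positive constants that may change from line to line. They never depend on $R$, and they depend on $n$ only in Section \ref{sec:fixed}.

\subsection{Auxiliary results}

By \eqref{dens}, the height of the WN density is
\begin{equation}\label{peak}
M(\Sigma)=\max_ym^\circ(y;\theta)=\sum_ke^{-2\pi^2k^\top\Sigma k}
=\det(2\pi\Sigma)^{-1/2}\sum_je^{-|j|_\Sigma^2/2}.
\end{equation}
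The two series show that $M(\Sigma)\ge\max\{1,\det(2\pi\Sigma)^{-1/2}\}$ and that
\begin{equation}\label{mono}
M(\Sigma')\le M(\Sigma)\le(\det\Sigma'/\det\Sigma)^{1/2}M(\Sigma')\qquad\text{if }\Sigma\preceq\Sigma'.
\end{equation}
In particular, $\{\theta:\tr\Sigma\le T,\ M(\Sigma)\le u\}$ is compact. Such manipulations of Gaussian sums are standard \citep{Ban}.

\begin{lemma}\label{lem:frac}
For $0<a<1$, $\int_{\T^p}m^\circ(y;\theta)^a\,dy\le(4/a)^{p/2}M(\Sigma)^{a-1}$.
\end{lemma}

\begin{proof}
Let $\rho(y)=\min_j|y+j-\mu|_\Sigma$. A termwise comparison gives
\[
m^\circ(y;\theta)\le2^{p/2}e^{-\rho^2/4}m^\circ(y;\mu,2\Sigma)\le2^{p/2}M(\Sigma)e^{-\rho^2/4}.
\]
Pairing $j$ with $-j$ around the nearest lift and using $\cosh\ge1$ gives
\[
m^\circ(y;\mu,2\Sigma/a)\ge M(2\Sigma/a)e^{-a\rho^2/4}\ge(a/2)^{p/2}M(\Sigma)e^{-a\rho^2/4}.
\]
The left side integrates to one, so $\int e^{-a\rho^2/4}\le(2/a)^{p/2}/M(\Sigma)$. Combine this with the first bound.
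\end{proof}

Let $\mathcal K_r$ be the set of $r\times p$ matrices formed by the first $r$ rows of a unimodular matrix. For $r=0$, conditions involving $K\in\mathcal K_r$ are void and $m^\circ(Ky;\cdot)$ means $1$.

\begin{lemma}\label{lem:net}
For every $\epsilon>0$ there is a countable set $\mathcal N$ of parameters such that:
\begin{enumerate}
\item[i.] for each $\theta$, some $\theta'\in\mathcal N$ satisfies $\Sigma\preceq\Sigma'\preceq2\Sigma$ and $m^\circ(\cdot;\theta)\le e^\epsilon m^\circ(\cdot;\theta')$;
\item[ii.] for $0\le r<p$, $K\in\mathcal K_r$, $T>0$, $u\ge1$ and $R\ge2$, at most
\[
C\,u^pR^{(p-1)(p-r)}\log^p(uR)
\]
points of $\mathcal N$ satisfy $\tr\Sigma'\le R^2$, $M(\Sigma')\le u$ and $\tr(K\Sigma'K^\top)\le T$, where $C=C(p,\epsilon,K,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. Take a maximal $\eta$-separated set of matrices for the metric $\min\{t\ge0:e^{-t}\Sigma\preceq\Sigma'\preceq e^t\Sigma\}$. For each such $\Sigma'$, take a maximal $\eta$-separated set of means for the metric induced on $\T^p$ by $|\cdot|_{\Sigma'}$. These pairs form $\mathcal N$.

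Given $\theta$, choose $\theta'$ with $e^\eta\Sigma\preceq\Sigma'\preceq e^{3\eta}\Sigma$ and, for suitable lifts, $|\mu-\mu'|_{\Sigma'}\le\eta$. Then
\[
|x-\mu'|_{\Sigma'}^2\le(1+\eta)|x-\mu|_{\Sigma'}^2+(1+\eta^{-1})\eta^2\le|x-\mu|_\Sigma^2+2\eta .
\]
Hence $m(\cdot;\theta)\le e^{(1+3p/2)\eta}m(\cdot;\theta')$, which proves i for small $\eta$.

A ball of radius $\eta/2$ around $\mu'$ has $WN(\mu',\Sigma')$-probability at least $\Pr(\chi_p<\eta/2)$, so its volume is at least $1/(Cu)$. Each matrix counted in ii therefore carries at most $Cu$ means.

The balls of radius $\eta/2$ around these matrices are disjoint and have equal mass under the invariant measure $(\det\Sigma)^{-(p+1)/2}d\Sigma$. They lie in the region
\[
\tr\Sigma\le2R^2,\qquad\tr(K\Sigma K^\top)\le2T,\qquad(\det\Sigma)^{1/2}\ge1/(Cu).
\]
Complete $K$ to a unimodular $A$ and write $A\Sigma A^\top=LL^\top$ with $L$ the lower triangular Cholesky factor. The invariant measure becomes $2^p\prod_iL_{ii}^{-i}\,dL$. Row $i$ of $L$ has norm at most $R_i$, where $R_i=C$ for $i\le r$ and $R_i=CR$ otherwise. Put $t_i=\log(R_i/L_{ii})\ge0$. The determinant bound gives $\sum_it_i\le t_*=\log(CuR^{p-r})$. After integrating out the off-diagonal entries, the mass of the region is at most
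\[
C\int_{t_i\ge0,\ \sum t_i\le t_*}e^{\sum_i(i-1)t_i}\,dt\le C\,t_*^p\,e^{(p-1)t_*}.
\]
Multiplying by $Cu$ proves ii.
\end{proof}

\begin{lemma}\label{lem:mom}
For $0<a<1$ there is $C=C(p,a,\sup f)$ such that, for all $n$, all $R\ge2$ and all integers $l_0\ge0$,
\[
\E\sup_{\tr\Sigma\le R^2,\ M(\Sigma)\ge2^{l_0}}e^{a\ell_n(\theta)}
\le C^nR^{p(p-1)}(\log R)^p\sum_{l\ge l_0}(l+1)^p\,2^{-l\{n(1-a)-p\}} .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:net} with $\epsilon=1$ and $r=0$. The parameters with $2^l\le M(\Sigma)<2^{l+1}$ are dominated by at most $C2^{lp}(l+1)^pR^{p(p-1)}(\log R)^p$ points $\theta'$. By \eqref{mono}, each has $M(\Sigma')\ge2^{l-p/2}$. Lemma \ref{lem:frac} gives $\E e^{a\ell_n(\theta')}\le(C2^{-l(1-a)})^n$. Sum over these points and over $l$.
\end{proof}

Take $a<1-p/n$ and let $l_0\to\infty$. Almost surely, $\ell_n\to-\infty$ as $M(\Sigma)\to\infty$, uniformly on each set $\{\tr\Sigma\le R^2\}$. Hence the supremum $\ell_n^*(R)$ is finite and attained.

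The lower bounds rest on the next two lemmas, proved in Appendix \ref{app}. For a unit vector $\xi\in\R^q$, put
\[
P_\xi=I-\xi\xi^\top,\qquad G_\xi=RP_\xi+R^{1-q}\xi\xi^\top,
\]
so that $\det G_\xi=1$.

\begin{lemma}\label{lem:dir}
Let $q\ge2$. There is $C_0=C_0(q)$ with the following property. For every $b\ge1$ and all large $R$, there is a set $\Xi$ of at least $R^{q(q-1)}/C(q,b)$ unit vectors such that $|\xi\pm\xi'|\ge bR^{-q}$ for distinct $\xi,\xi'\in\Xi$, and each $\xi\in\Xi$ admits a unimodular $B$ with $\|G_\xi^{-1}B\|\le C_0$ and $\|B^{-1}G_\xi\|\le C_0$.
\end{lemma}

\begin{lemma}\label{lem:rows}
Let $0\le r<p$ and $K\in\mathcal K_r$. For large $R$, at least $R^{(p-1)(p-r)}/C$ distinct vectors occur as row $r+1$ of a unimodular matrix $A$ whose first $r$ rows are $K$ and which satisfies $\|A^{-1}\|\le CR$.
\end{lemma}

\subsection{Fixed sample size}
\label{sec:fixed}

\begin{theorem}[Rate of divergence]\label{th:fixed}
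For $n>p\ge2$ and Lebesgue-almost every sample,
\[
\lim_{R\to\infty}\frac{\ell_n^*(R)}{\log R}=\frac{np(p-1)}{n-p}.
\]
\end{theorem}

\begin{proof}
We may take $f=1$. For $a<1-p/n$, Lemma \ref{lem:mom}, Markov's inequality and the Borel--Cantelli lemma along $R=2^l$ give $\limsup\ell_n^*(R)/\log R\le p(p-1)/a$. Letting $a\uparrow1-p/n$ proves the upper bound.

For the lower bound, we construct many hyperplanes through lifts of the first $p$ observations, and show that one of them passes close to lifts of all the others. Fix $y_1,\dots,y_p$ and translate so that $y_p=0$. Let $0<\alpha<p(p-1)/(n-p)$, $\delta=R^{-\alpha}$ and $t=\log R$. Take $\Xi$ from Lemma \ref{lem:dir} with $q=p$ and $b=3$.

\emph{Step 1: the hyperplanes.} Fix $\xi\in\Xi$, its matrix $B$, and an orthonormal basis $u_1,\dots,u_{p-1}$ of $\xi^\perp$. The lattice $G_\xi^{-1}\Z^p$ has basis $G_\xi^{-1}B$, so its covering radius is at most $C_1=C_0\sqrt p$. For $i<p$ we can thus choose a lift
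\[
x_i=G_\xi(2pC_1u_i+\varepsilon_i),\qquad|\varepsilon_i|\le C_1,
\]
of $y_i$. Put $x_p=0$. The map $v\mapsto-(2pC_1)^{-1}\sum_iu_i\varepsilon_i^\top(\xi+v)$ is a contraction of the closed unit ball of $\xi^\perp$. At its fixed point $v$, the vector
\[
G_\xi^{-1}(\xi+v)=R^{p-1}(\xi+R^{-p}v)
\]
is orthogonal to $x_1,\dots,x_p$. Let $\zeta$ be its normalization. Then $|\zeta-\xi|\le R^{-p}$, so distinct elements of $\Xi$ give $|\zeta\pm\zeta'|\ge R^{-p}$.

\emph{Step 2: near independence.} Since $\|P_\xi-P_\zeta\|\le2R^{-p}$, for every $k$ we have
\[
|B^\top k|/C_0\le|G_\xi k|\le R|P_\zeta k|+3R^{1-p}|k|\le4|G_\zeta k| .
\]
As $B^\top$ permutes $\Z^p$, \eqref{peak} gives $M(t^2G_\zeta^2/4)\le1+Ce^{-t^2/C}$. Put
\[
\Gamma_\zeta=t^2\bigl(R^2P_\zeta+\delta^2R^{2-2p}\zeta\zeta^\top\bigr).
\]
Comparison with $t^2G_\zeta^2$ in \eqref{mono} gives $M(\Gamma_\zeta)\le C/\delta$. For $\zeta\ne\zeta'$,
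\[
P_\zeta+P_{\zeta'}\succeq(1-|\zeta^\top\zeta'|)I\succeq\tfrac12R^{-2p}I .
\]
Averaging this with $P_\zeta+P_{\zeta'}\succeq P_\zeta$ shows that $\Gamma_\zeta+\Gamma_{\zeta'}\succeq t^2G_\zeta^2/4$. Now let
\[
Z=\frac1{|\Xi|}\sum_\zeta\prod_{i>p}m^\circ(Y_i;0,\Gamma_\zeta).
\]
Then $\E Z=1$, and Parseval's identity gives
\[
\E Z^2=\frac1{|\Xi|^2}\sum_{\zeta,\zeta'}M(\Gamma_\zeta+\Gamma_{\zeta'})^{n-p}
\le1+Ce^{-t^2/C}+CR^{\alpha(n-p)-p(p-1)} .
\]

\emph{Step 3: conclusion.} Define $Z'$ like $Z$, but keep in each wrapped density only the lifts $x$ with $|x|_{\Gamma_\zeta}\le t$. Then $\E(Z-Z')\le n\Pr(\chi_p>t)$. For some $\kappa>0$,
\[
\Pr(Z'=0)\le4\operatorname{Var}Z+2\E(Z-Z')\le CR^{-\kappa}.
\]
Thus $Z'>0$ for all large $R=2^l$, almost surely. When $Z'>0$, there is a $\zeta$ such that each $Y_i$, $i>p$, has a lift with $|x_i|_\Sigma\le1$, where $\Sigma=t^2\Gamma_\zeta$. The same bound holds for $x_1,\dots,x_p$, which lie in $\zeta^\perp$ and have length at most $CR$. Since $\tr\Sigma\le pt^4R^2$ and $(\det\Sigma)^{1/2}=t^{2p}\delta$,
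\[
\ell_n^*(\sqrt p\,t^2R)\ge\sum_i\log m(x_i;0,\Sigma)\ge n\alpha\log R-2np\log t-C .
\]
Monotonicity in $R$ and Fubini's theorem give $\liminf\ell_n^*(R)/\log R\ge n\alpha$ almost everywhere. Let $\alpha\uparrow p(p-1)/(n-p)$.
\end{proof}

For $p=2$ and $n=3$, the lower bound amounts to finding small values of a $2\times2$ determinant at generically shifted integer points. That case also follows from the result of \citet{GKY} for quadratic forms of signature $(2,2)$.

\begin{remark}\label{rem:trunc}
In practice $y_i\in[0,1)^p$ and the sum over $j$ is restricted to $\{-J,\dots,J\}^p$. Theorem \ref{th:fixed} holds for the maximum of this truncated log-likelihood, with $J$ in place of $R$. The lower bound used only lifts of length $O(R\log^2R)$. For the upper bound, the truncated likelihood is almost surely a finite sum of normal likelihoods of nondegenerate samples, so it has a maximizer with $\mu\in\R^p$. This maximizer solves the truncated EM equations, whence $\tr\Sigma\le p(J+1)^2$. Truncation is therefore a constraint on the fit, and the maximum diverges as $J\to\infty$.
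\end{remark}

\subsection{Large samples}

Let $\lambda(\theta)=\E\log m^\circ(Y;\theta)$. Define $D_0=0$ and
\[
D_r=\sup_{K\in\mathcal K_r}\ \sup_{\nu,S}\ \E\log m^\circ(KY;\nu,S),\qquad1\le r\le p,
\]
where $(\nu,S)$ ranges over the $r$-variate WN parameters. Thus $D_r$ is the best fit attainable on $r$ integer combinations of the angles. By \eqref{equiv}, $D_p=\sup_\theta\lambda(\theta)\le\int f\log f<\infty$. Appending nearly uniform coordinates shows that $D_r\le D_p$. Put
\[
\Phi(c)=\max_{0\le r<p}\{D_r+(p-1)(p-r)c\}.
\]

\begin{lemma}\label{lem:upper}
Let $c,\epsilon>0$. Almost surely, for all large $n$ and all $\theta$ with $\tr\Sigma\le e^{2cn}$,
\[
n^{-1}\ell_n(\theta)\le\max\{\lambda(\theta),\Phi(c)\}+4\epsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: bounded height.} Use Lemma \ref{lem:mom} with $a=1/2$ and $R=e^{cn}$. For $n\ge8p$ the series is at most $2\cdot2^{-l_0n/8}$. For a large fixed $l_0$, the whole bound is then at most $e^{-n}$. Put $u=2^{l_0}$. Almost surely, for large $n$, we have $\ell_n(\theta)\le0$ whenever $M(\Sigma)\ge u$ and $\tr\Sigma\le e^{2cn}$. Since $\Phi\ge0$, we may assume $M(\Sigma)\le u$.

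\emph{Step 2: separation of frequencies.} Let $\Lambda_T(\Sigma)$ consist of the integer points in the real span of
\[
\{k\in\Z^p:\ |k|^2+k^\top\Sigma k\le T\}.
\]
For given $T$, only finitely many such lattices occur. Each is generated by the rows of some $K\in\mathcal K_r$, which we fix, taking $K=I$ if $r=p$. The rows of $K$ are linear combinations of the spanning vectors, with coefficients from a finite set. Hence $\tr(K\Sigma K^\top)\le T'$, where $T'$ depends only on $T$ and $p$. Also $M(K\Sigma K^\top)\le u$, since it is a subseries of $M(\Sigma)$.

The part of the Fourier series \eqref{dens} indexed by $\Lambda_T(\Sigma)$ is
\[
g(y)=m^\circ(Ky;K\mu,K\Sigma K^\top).
\]
It therefore belongs to a family $\mathcal G_T$ of positive continuous functions that is compact in the uniform norm. In particular $\{f/g:g\in\mathcal G_T\}$ is compact in $L^1$, so the Riemann--Lebesgue lemma holds uniformly on it.

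Suppose $T^+>T$ and $\Lambda_{T^+}(\Sigma)=\Lambda_T(\Sigma)$. Every $k$ outside this lattice has $|k|^2>T^+/2$ or $k^\top\Sigma k>T^+/2$. Hence
\[
\left|\E\frac{m^\circ(Y;\theta)}{g(Y)}-1\right|
\le u\sup_{|k|^2>T^+/2}\bigl|\widehat{f/g}(k)\bigr|
+\|f/g\|_1\,e^{-\pi^2T^+/2}M(\Sigma/2).
\]
As $M(\Sigma/2)\le2^{p/2}u$, we can choose $T^+$, independently of $\theta$, so that the right side is at most $\epsilon$.

Set $T_0=1$ and $T_{i+1}=T_i^+$. Among the nested lattices $\Lambda_{T_0},\dots,\Lambda_{T_{p+1}}$, two consecutive ones have the same rank and so coincide. Thus each $\theta$ with $M(\Sigma)\le u$ is assigned a rank $r$, a matrix $K$ from a finite list, and a function $g$ in the compact family $\mathcal G=\bigcup_{i\le p}\mathcal G_{T_i}$, with
\begin{equation}\label{cond}
\tr(K\Sigma K^\top)\le C,\qquad\E\{m^\circ(Y;\theta)/g(Y)\}\le e^\epsilon .
\end{equation}

\emph{Step 3: union bound.} Replace $\theta$ by the point $\theta'$ of Lemma \ref{lem:net}, and apply Step 2 to $\theta'$. If its rank is $p$, then $\tr\Sigma\le\tr\Sigma'\le C$. So $\theta$ lies in a fixed compact set, on which $\ell_n/n\to\lambda$ uniformly.

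For $r<p$, at most $Cn^pe^{n(p-1)(p-r)c}$ points $\theta'$ of rank $r$ are involved. By \eqref{cond} and Markov's inequality, all of them satisfy
\[
\frac1n\sum_i\log\frac{m^\circ(Y_i;\theta')}{g(Y_i)}\le(p-1)(p-r)c+2\epsilon,
\]
except on an event of probability at most $Cn^pe^{-\epsilon n}$. The uniform strong law on $\mathcal G$ gives $n^{-1}\sum_i\log g(Y_i)\le D_r+\epsilon$ for large $n$. Passing from $\theta'$ to $\theta$ costs one more $\epsilon$.
\end{proof}

Let $\psi_s$ be the univariate $WN(0,s^2)$ density and $\Delta(s)=\int\psi_s\log\psi_s$. The function $\Delta$ is continuous, with $\Delta(0+)=\infty$ and $\Delta(\infty)=0$.

\begin{theorem}[Limit of the constrained likelihood]\label{th:large}
Let $f$ be bounded, $R_n\to\infty$ and $n^{-1}\log R_n\to c\in[0,\infty)$. Then, almost surely,
\[
\frac1n\,\ell_n^*(R_n)\longrightarrow\max_{0\le r\le p}\{D_r+(p-1)(p-r)c\}.
\]
\end{theorem}

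\begin{proof}
Lemma \ref{lem:upper} gives the upper bound. The strong law at fixed parameters gives the lower bound $D_p$, which settles the case $c=0$. It remains to prove the lower bound for $c>0$ and $r<p$.

Fix $K\in\mathcal K_r$, a parameter $(\nu,S)$, a large $t$, and $s$ with $\Delta=\Delta(s)<(p-1)(p-r)c$. For a matrix $A$ as in Lemma \ref{lem:rows}, with row $r+1$ equal to $k^\top$, put
\[
\mu=A^{-1}(\nu,0),\qquad\Sigma=A^{-1}\operatorname{diag}(S,s^2,t^2I_{p-r-1})A^{-\top}.
\]
By \eqref{equiv},
\begin{equation}\label{cand}
m^\circ(y;\theta)\ge m^\circ(Ky;\nu,S)\,\psi_s(k^\top y)\,(\min\psi_t)^{p}.
\end{equation}
Taking $R=R_n/C$ ensures $\tr\Sigma\le R_n^2$. It provides a deterministic finite set $\mathcal S_n$ of at least $\exp\{n(p-1)(p-r)c-o(n)\}$ vectors $k$. We claim that
\begin{equation}\label{claim}
\liminf Z_n/n\ge\Delta\quad\text{a.s.},\qquad Z_n=\max_{k\in\mathcal S_n}\sum_i\log\psi_s(k^\top Y_i).
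\end{equation}
The theorem follows from \eqref{cand} and \eqref{claim} by letting $t\to\infty$, letting $\Delta\uparrow(p-1)(p-r)c$, and optimizing over $K,\nu,S$.

To prove \eqref{claim} we combine a second moment bound with concentration, a device due to \citet{Frieze}. Fix $\epsilon>0$ with $\Delta+3\epsilon<(p-1)(p-r)c$, and let
\[
E_k=\Bigl\{\bigl|\textstyle\sum_i\log\psi_s(k^\top Y_i)-n\Delta\bigr|\le n\epsilon\Bigr\}.
\]
Trigonometric approximation and the Riemann--Lebesgue lemma give $\E\varphi(k^\top Y)\to\int\varphi$ as $|k|\to\infty$, for every continuous periodic $\varphi$. Consider the tilted density proportional to $f(y)\psi_s(k^\top y)$. Its normalizing constant tends to $1$, and the tilted mean of the bounded variable $\log\psi_s(k^\top Y)$ tends to $\Delta$. By Chebyshev's inequality, $E_k$ has tilted probability at least $1/2$ for large $n$ and $|k|$. Undoing the tilt, there is $N$ such that
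\[
\Pr(E_k)\ge e^{-n(\Delta+2\epsilon)}\qquad\text{for }n,|k|>N .
\]

The same approximation shows, after enlarging $N$, that $\E\psi_s(k^\top Y)\psi_s(k'^\top Y)\le e^\epsilon$ unless $|ak+bk'|\le N$ for some integers $(a,b)\ne(0,0)$ with $|a|,|b|\le N$. If $|k|>N$, such a relation needs $b\ne0$. So $k$ has a bounded number of exceptional partners $k'$. A greedy selection keeps at least $e^{n(\Delta+3\epsilon)}$ vectors of $\mathcal S_n$, all longer than $N$, with no exceptional pair. For two of them, Markov's inequality gives
\[
\Pr(E_k\cap E_{k'})\le e^{-n(2\Delta-3\epsilon)}\le e^{7n\epsilon}\Pr(E_k)\Pr(E_{k'}).
\]
The number $V$ of selected events that occur satisfies $\E V\ge1$ and $\E V^2\le2e^{7n\epsilon}(\E V)^2$. Therefore
\[
\Pr\{Z_n\ge n(\Delta-\epsilon)\}\ge\Pr(V>0)\ge\tfrac12e^{-7n\epsilon}.
\]

Changing one observation changes $Z_n$ by at most $\beta=\log(\max\psi_s/\min\psi_s)$. By the inequality of \citet{McD}, each one-sided deviation of size $x$ from $\E Z_n$ has probability at most $\exp\{-2x^2/(n\beta^2)\}$. The upper tail forces $\E Z_n\ge n(\Delta-\epsilon-2\beta\sqrt\epsilon)$ for large $n$. Since $\epsilon$ is arbitrarily small, the lower tail and the Borel--Cantelli lemma give \eqref{claim}.
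\end{proof}

\subsection{Consistency under the model}

Now let $f=m^\circ(\cdot;\theta_0)$. Then $D_p=\lambda(\theta_0)$, and $D_p-\lambda(\theta)$ is a Kullback--Leibler divergence. Pinsker's inequality has two consequences.

First, for $r<p$ and $K\in\mathcal K_r$, the density $y\mapsto m^\circ(Ky;\nu,S)$ has a vanishing Fourier coefficient at some coordinate vector $e_i$. Hence
\begin{equation}\label{gap}
D_p-D_r\ge\tfrac12\exp\bigl(-4\pi^2\max_i\Sigma_{0,ii}\bigr)>0 .
\end{equation}
Second, if $\lambda(\theta_n)\to D_p$, the Fourier coefficients at all $e_i$ and $e_i+e_j$ converge to those of $f$. Hence $\theta_n\to\theta_0$.

\begin{corollary}[Critical constraint]\label{cor:sieve}
Let $R_n$ be as in Theorem \ref{th:large}, let $\hat\theta_n$ maximize $\ell_n$ under $\tr\Sigma\le R_n^2$, and put
\[
c^*=\min_{0\le r<p}\frac{D_p-D_r}{(p-1)(p-r)}>0 .
\]
If $c<c^*$, then $\hat\theta_n\to\theta_0$ almost surely. If $c>c^*$, then $(2n)^{-1}\log\tr\hat\Sigma_n\to c$ almost surely.
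\end{corollary}

\begin{proof}
If $c<c'<c^*$, then $\Phi(c')<D_p$. Since $\ell_n(\hat\theta_n)\ge\ell_n(\theta_0)=nD_p+o(n)$, Lemma \ref{lem:upper} gives $\lambda(\hat\theta_n)\to D_p$. If $c>c^*$, the limit in Theorem \ref{th:large} is strictly larger at $c$ than at any $c'\in(0,c)$. So $\tr\hat\Sigma_n>e^{2c'n}$ eventually.
\end{proof}

The threshold $c^*$ depends on the unknown $\Sigma_0$. The critical penalty does not.

\begin{theorem}[Critical penalty]\label{th:pen}
For $\gamma\ge0$, let $\ell_{n,\gamma}(\theta)=\ell_n(\theta)-\gamma\log(1+\tr\Sigma)$.
\begin{enumerate}
\item[i.] If $\gamma\le p(p-1)/2$, then $\ell_{n,\gamma}$ is almost surely unbounded above, for every $n>p$.
\item[ii.] If $\gamma>p(p-1)/2$, a global maximizer $\hat\theta_n$ exists almost surely as soon as $2\gamma>np(p-1)/(n-p)$. Moreover $\hat\theta_n\to\theta_0$ almost surely, and
\[
\sqrt n(\hat\theta_n-\theta_0)\stackrel{d}{\to}N\bigl(0,I(\theta_0)^{-1}\bigr),
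\]
where $I(\theta_0)$ is the Fisher information.
\end{enumerate}
\end{theorem}

\begin{proof}
Part i follows from Theorem \ref{th:fixed}. So does existence in part ii, together with the observation after Lemma \ref{lem:mom}.

For consistency, choose $a<1$ and $\gamma'$ with $p(p-1)/(2a)<\gamma'<\gamma$. When $n(1-a)\ge p+1$, Lemma \ref{lem:mom} gives
\[
\Pr\bigl\{\ell_n^*(2^l)>bn+\gamma'\log4^l\text{ for some }l\ge1\bigr\}
\le C^ne^{-abn}\sum_{l\ge1}l^p\,2^{l\{p(p-1)-2a\gamma'\}} .
\]
For a large constant $b$ this is summable in $n$. Almost surely, for large $n$, we thus have
\[
\ell_n(\theta)\le bn+\gamma'\log\{4(1+\tr\Sigma)\}\qquad\text{for all }\theta .
\]
Put $c_n=(2n)^{-1}\log(1+\tr\hat\Sigma_n)$. Comparison with $\theta_0$ gives
\[
n^{-1}\ell_n(\hat\theta_n)\ge D_p+2\gamma c_n-o(1).
\]
Since $\gamma>\gamma'$, the sequence $c_n$ is bounded.

Take any subsequence along which $c_n\to c$ and $\lambda(\hat\theta_n)\to\lambda_\infty\in[-\infty,D_p]$. Lemma \ref{lem:upper} holds simultaneously for all positive rational values of its two parameters. Hence
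\[
D_p+2\gamma c\le\max\{\lambda_\infty,\Phi(c)\}.
\]
By \eqref{gap}, $\Phi(c)<D_p+p(p-1)c\le D_p+2\gamma c$. Therefore $\lambda_\infty=D_p$, which proves consistency.

Finally, $\log m^\circ$ is smooth in $(y,\theta)$, the torus is compact, and $I(\theta_0)$ is positive definite \citep[Proposition 2.1]{CJ}. The gradient of the penalty is bounded near $\theta_0$. The usual Taylor expansion of the score equation then gives the limit law.
\end{proof}

\begin{remark}
The choice $\gamma=p^2$ gives existence for every $n\ge2p$. The penalty deals with winding only and does not make the likelihood robust. We have not decided the boundary case $c=c^*$, nor treated elliptical generators other than the normal one.
\end{remark}

\section{An example}
\label{sec:ex}

Let $\Sigma_0=\operatorname{diag}(s_1^2,\dots,s_p^2)$ with $s_1\le\dots\le s_p$. Each $KY$ is wrapped normal, so $D_r$ is the supremum over $K\in\mathcal K_r$ of the divergence of $KY$ from the uniform law.

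Choose a set $\mathcal I$ of $r$ columns for which $K_{\mathcal I}$ is nonsingular. The Markov kernel $y_{\mathcal I}\mapsto K_{\mathcal I}y_{\mathcal I}+K_{\mathcal I^c}Y_{\mathcal I^c}$ preserves the uniform law. By data processing, the divergence of $KY$ is at most $\sum_{i\in\mathcal I}\Delta(s_i)$, with equality for coordinate projections. Data processing also shows that $\Delta$ is nonincreasing, so $D_r=\sum_{i\le r}\Delta(s_i)$. Theorem \ref{th:large} and Corollary \ref{cor:sieve} become
\[
\frac1n\ell_n^*(R_n)\to\sum_{i=1}^p\max\{\Delta(s_i),(p-1)c\},\qquad c^*=\frac{\Delta(s_p)}{p-1}.
\]
Each angle contributes either its true information or the amount $(p-1)c$ gained by winding. The least concentrated angle alone determines the threshold.

For a small standard deviation $\sigma=2\pi s$ in radians, $\Delta(s)\approx\frac12\log\{2\pi/(e\sigma^2)\}$. With $\sigma=\pi/4$, $p=5$ and $n=250$, this gives $nc^*\approx41$. Winding fits that compete in likelihood are then far outside the range $J=2$ used by \citet{AGS}, in agreement with the stable results they report. With $\sigma=\pi/2$ one has $\Delta\approx0.09$, and $p=10$, $n=100$ give $nc^*\approx1$. These figures only insert numbers into a limit for fixed $p$, but they suggest that winding matters in practice when there are many angles and at least one is diffuse.

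\appendix

\section{Lattice constructions}
\label{app}

We use Mahler's compactness theorem in the following form \citep{Cassels}: a lattice of covolume one in $\R^q$ with no nonzero vector shorter than $\eta$ has a basis matrix of norm at most $C(q,\eta)$. Its determinant is $\pm1$, so its inverse is bounded as well.

\begin{proof}[Proof of Lemma \ref{lem:dir}]
Call $\xi$ bad if $|G_\xi k|<\eta$ for some nonzero $k\in\Z^q$. This requires $|k|<\eta R^{q-1}$ and $|P_\xi k|<\eta/R$. The normalized surface measure of the bad directions is thus at most
\[
C\sum_{0<|k|<\eta R^{q-1}}\Bigl(\frac{\eta}{R|k|}\Bigr)^{q-1}\le C\eta^q .
\]
Fix $\eta=\eta(q)$ so that this is at most $1/2$.

Let $\Xi$ be a maximal set of good directions with the required separation. The caps of radius $bR^{-q}$ around $\pm\Xi$ cover all good directions, so $|\Xi|\ge R^{q(q-1)}/C(q,b)$. For good $\xi$, Mahler's theorem gives a unimodular $A$ for which $G_\xi A^\top$ and its inverse have norm at most $C_0(q)$. Take $B=A^{-1}$ and transpose.
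\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
After multiplying on the right by a fixed unimodular matrix, we may assume $K=(I_r\ \ 0)$. Put $q=p-r$. We first find $R^{q(q-1)}/C$ distinct vectors $v\in\Z^q$ with $|v|\ge R^{q-1}/C$, such that $v^\top$ is the first row of $B^{-1}$ for a unimodular $B$ with $\|B\|\le CR$. For $q=1$, take $v=B=1$.

For $q\ge2$, use Lemma \ref{lem:dir} with $b=4C_0^2\sqrt q$. For $\xi\in\Xi$ we have $\|B\|\le C_0R$ and $|B^{-1}\xi|\ge R^{q-1}/C_0$. After permuting the columns of $B$, the first row $v^\top$ of $B^{-1}$ satisfies
\[
|v|\ge R^{q-1}/(C_0\sqrt q),\qquad|P_\xi v|\le C_0/R .
\]
The sine of the angle between $v$ and $\xi$ is thus at most $bR^{-q}/4$. By the separation of $\Xi$, distinct $\xi$ give distinct $v$.

Now let $h$ be an integer with $|h|\le R^q$. The point $x_0=hv/|v|^2$ has length at most $CR$, and the first coordinate of $B^{-1}x_0$ equals $h$. Rounding the other coordinates and multiplying by $B$ gives $x\in\Z^q$ with $v^\top x=h$ and $|x|\le CR$. Hence $v^\top U$ takes at least $R^{qr}$ values as $U$ ranges over the integer $q\times r$ matrices of norm at most $CR$. Finally,
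\[
A^{-1}=\begin{pmatrix}I_r&0\\U&B\end{pmatrix}
\quad\text{gives}\quad
A=\begin{pmatrix}I_r&0\\-B^{-1}U&B^{-1}\end{pmatrix},
\]
whose row $r+1$ is $(-v^\top U,\ v^\top)$. There are at least $R^{q(q-1)+qr}/C=R^{(p-1)(p-r)}/C$ such rows.
\end{proof}

\end{document}
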